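\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,float,tikz}
\usepackage[sc]{mathpazo}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}

\title{The Core of the $b$-Matching Game, Graph by Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bipartite $b$-matching game with reusable edges, core membership is known to be easy on stars and co-NP-complete in general. We determine how its difficulty depends on the graph.

Let $\kappa(G)$ be the number of connected coalitions of $G$. Listing them decides membership, and yields the leximin and leximax core imputations, in time polynomial in $\kappa(G)$ and the input length. We show that on \emph{every} connected bipartite graph other than a star, this is optimal up to a polynomial, assuming the non-uniform Exponential Time Hypothesis. Under that hypothesis we obtain a dichotomy for all classes of bipartite graphs.

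We then relax stability by a factor $1-\eps$. We give approximation schemes that test membership and find an approximately stable imputation at least as fair, in the leximin order, as every core imputation. For classes closed under topological minors, and assuming $\mathrm{P}\ne\mathrm{NP}$, we find their exact range. An FPTAS exists if and only if the treewidth is bounded. A PTAS exists if and only if the class omits some graph in which at most one vertex has degree above three.
\end{abstract}

\section{Introduction}

The core of a cooperative game consists of the ways to share its worth so that no group of agents gains by leaving. In the $b$-matching game, the agents are the vertices of a bipartite graph, and an edge may be used as often as the capacities of its ends allow. Linear programming duality always supplies a core imputation. It does not supply all of them, and it can miss the fairest ones.

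Gangam, Taherijam and Vazirani \cite{GTV25} proved that testing core membership in this game is co-NP-complete, and that computing the leximin or leximax core imputation is NP-hard. They also found a tractable case. On a star, membership is decided by one inequality per leaf, although there are exponentially many connected coalitions. This is surprising, because on the same graphs it is NP-complete to find an unstable coalition when the shares need not add up to the worth of the game.

Which other networks have a tractable core, and what can be computed on the rest? We show that the star is the only connected graph with such a shortcut. In contrast, a slight relaxation of stability makes both problems tractable on a wide range of networks.

\textbf{Results:} All games are on bipartite graphs, with numbers written in binary.
\begin{enumerate}
\item On every connected graph $G$ other than a star, the question whether the \emph{equal split} is in the core can encode any \textsc{Subset Sum} instance with $\Omega(\log\kappa(G))$ items (Theorem~\ref{thm:every}). This is unconditional, and every edge of $G$ receives a positive weight.
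\item Assume the non-uniform Exponential Time Hypothesis, and take any class of graphs. Core membership, leximin and leximax are solvable in polynomial time on the class if and only if all components that are not stars have polynomially many connected coalitions (Corollary~\ref{cor:dichotomy}).
\item Approximate membership and approximate leximin (Definition~\ref{def:approx}) have an FPTAS on graphs of bounded treewidth. They have a PTAS on graphs that exclude, as a topological minor, a fixed graph with at most one vertex of degree above three (Theorems~\ref{thm:fptas} and~\ref{thm:ptas}). This covers planar graphs, minor-free graphs and graphs of bounded degree.
\item Assume $\mathrm P\ne\mathrm{NP}$. Among classes closed under topological minors, these conditions are also necessary, and exact polynomial-time algorithms exist if and only if the class omits some broom and some comb (Theorem~\ref{thm:classes}). Along the way we prove co-NP-completeness on planar graphs of maximum degree three with capacities at most seven.
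\end{enumerate}

\section{Related Works}

Shapley and Shubik \cite{SS71} identified the core of the assignment game with the set of optimal dual solutions. With general capacities one obtains the transportation game \cite{SLG01}, where the dual solutions give a subset of the core \cite{Owe75}. Fair imputations within that subset can be found efficiently \cite{GGSV24}. Our approximation schemes compete with the whole core.

The closest work is \cite{GTV25}. We use its theorem on stars, and we borrow its device of attaching a pendant partner to a vertex. Its reductions start from \textsc{Knapsack} and produce one specific family of graphs. In the other version of the game, each edge may be used only once. There, membership is co-NP-complete with capacities three \cite{BKPW18} and polynomial with capacities at most two \cite{BKPW18,SV24}, and the nucleolus is NP-hard to compute \cite{KTZ24}. For spanning tree games, Dvo\v{r}\'ak, Kakatelis and Knop \cite{DKK26} show that membership is fixed-parameter tractable in the treewidth. Our game is already hard on trees.

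Elkind \cite{Elk14} characterized the graph families with polynomially many connected coalitions. She also showed that common solution concepts of games on a graph can be computed in time polynomial in the number of these coalitions. Theorem~\ref{thm:list} is this observation combined with the theorem on stars. Our contribution is the matching lower bound on each graph. Results of this form for constraint satisfaction are due to Grohe \cite{Gro07} and Marx \cite{Mar10}.

Several of our tools are standard. Lemma~\ref{lem:frame} begins with a leaf-counting argument in the style of \cite{KW91}. The PTAS uses Baker's shifting idea \cite{Bak94} and the decompositions of \cite{DDO04,DHK05}. Running the ellipsoid method with an approximate oracle goes back to \cite{KK82}, and approximate leximin optimization is studied in \cite{HHAS23}.

\section{Preliminaries}

Let $G=(U,V,E)$ be a simple bipartite graph, $N=U\cup V$ and $n=|N|$. Edges have positive rational weights $w_e$, and vertices have positive integer capacities $b_v$. Logarithms are to base two.

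\begin{definition}
A \emph{$b$-matching} is a vector $x\in\mathbb Z_{\ge0}^E$ in which the \emph{load} $x(v)=\sum_{e\ni v}x_e$ of each vertex is at most $b_v$. It \emph{saturates} $v$ if $x(v)=b_v$. The \emph{worth} $\nu(S)$ of a coalition $S\subseteq N$ is the maximum of $w\cdot x$ over the $b$-matchings of $G[S]$.
\end{definition}

The worth is computable in polynomial time, and it does not change if $x$ may be fractional. Some optimal $x$ is supported on a forest, because a vector whose support contains an even cycle is not a vertex of the $b$-matching polytope.

\begin{definition}
An \emph{imputation} is a vector $p\in\mathbb R_{\ge0}^N$ with $p(N)=\nu(N)$, where $p(S)=\sum_{v\in S}p_v$. A coalition is \emph{unstable} if $p(S)<\nu(S)$. The \emph{$(1-\eps)$-core} is the set of imputations with $p(S)\ge(1-\eps)\nu(S)$ for all $S$. The \emph{core} is the case $\eps=0$.
\end{definition}

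The core is never empty \cite{Owe75}. The \emph{leximin} core imputation lexicographically maximizes the ascending list of shares over the core. The \emph{leximax} core imputation lexicographically minimizes the descending list.

\begin{definition}\label{def:approx}
An \emph{$\eps$-test} takes an imputation and either returns an unstable coalition or correctly declares that the imputation is in the $(1-\eps)$-core. An \emph{$\eps$-leximin imputation} is a member of the $(1-\eps)$-core whose ascending list is lexicographically at least that of every core imputation. An \emph{$\eps$-leximax imputation} is defined analogously.
\end{definition}

For $\eps=0$ these are the exact problems. A PTAS solves such a problem in polynomial time for each fixed $\eps>0$. An FPTAS does so in time that is also polynomial in $1/\eps$.

\begin{definition}
A \emph{star} is a graph $K_{1,k}$ with $k\ge0$. We write $\kappa(G)$ for the number of non-empty vertex sets that induce a connected subgraph. We write $\kappa^*(G)$ for the largest $\kappa(C)$ over the components $C$ that are not stars, and set $\kappa^*(G)=1$ if there is no such component.
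\end{definition}

We use the \emph{non-uniform Exponential Time Hypothesis} (ETH, cf.\ \cite{IPZ01}) in the following form. There is an $\eta>0$ such that, for all sufficiently large $m$, no circuit of size $2^{\eta m}$ decides satisfiability of 3-CNF formulas with $m$ clauses.

\section{General Bipartite Graphs}

\subsection{Core imputations}

\begin{theorem}\label{thm:list}
There is a $0$-test that runs in time polynomial in $\kappa^*(G)$ and the input length.
\end{theorem}

\begin{proof}
First check $p(C)\ge\nu(C)$ for every component $C$. If these inequalities hold, they hold with equality. Since $\nu(S)$ is additive over the components of $G[S]$, it remains to test each $C$ separately on its connected coalitions. If $C$ is a star, it suffices to check the coalitions $C\setminus\{v\}$ for leaves $v$ \cite[Lemma 1]{GTV25}. Otherwise, list all connected coalitions of $C$ by growing them one vertex at a time.
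\end{proof}

The main result of this section is a converse. It is a reduction from the following problem.

\begin{center}
\begin{tabular}{|l|p{11cm}|}
\hline
\multicolumn{2}{|c|}{\textsc{Subset Sum}}\\ \hline
\textbf{Instance:} & Positive integers $a_1,\dots,a_m$, called items, and a positive target $t$.\\ \hline
\textbf{Question:} & Does some set of items add up to $t$?\\ \hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:every}
There is a polynomial-time algorithm with the following behavior. It takes a connected bipartite graph $G$ that is not a star, and a \textsc{Subset Sum} instance with at most $\frac1{456}\log\kappa(G)$ items. It returns positive weights and capacities on $G$ such that the equal split $p\equiv1$ is an imputation, and $p$ is in the core if and only if the instance has no solution.
\end{theorem}

We need three lemmas. The first turns instability of the equal split into a question about capacities alone.

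\begin{lemma}\label{lem:price}
Fix capacities, two distinct vertices $r,g$, and a set $F\subseteq E$ that supports a $b$-matching saturating every vertex. Let $\delta=1/(2\max_v b_v)$. Call a coalition \emph{bad} if it contains $r$ but not $g$, and it has a $b$-matching supported on $F$ that saturates all its members.

There are positive weights for which $p\equiv1$ is an imputation, the unstable coalitions are exactly the bad ones, and every bad $S$ has $\nu(S)=|S|+\delta$.
\end{lemma}

\begin{proof}
Let $q_r=1+\delta$, $q_g=1-\delta$, and $q_v=1$ elsewhere. Put $y_v=q_v/b_v$, so that $y_v\ge\delta$. Let $w_{uv}=y_u+y_v$ on $F$, and $w_{uv}=(y_u+y_v)/2$ off $F$. Every $b$-matching $x$ of $G[S]$ satisfies
\begin{equation}\label{eq:price}
w\cdot x=q(S)-\sum_{v\in S}y_v\bigl(b_v-x(v)\bigr)-\sum_{uv\notin F}\frac{y_u+y_v}{2}\,x_{uv}.
\end{equation}
Hence $\nu(N)=q(N)=n$. Every non-zero term subtracted in \eqref{eq:price} is at least $\delta$. The difference $q(S)-|S|$ equals $\delta$ if $r\in S$ and $g\notin S$, and is at most $0$ otherwise. The lemma follows.
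\end{proof}

Next we find a simple structure that accounts for a fixed power of $\kappa(G)$.

\begin{definition}
A \emph{frame} consists of a non-empty connected vertex set $R$, the \emph{trunk}, and vertex-disjoint paths $L_1,\dots,L_k$ in $G-R$, the \emph{legs}, each having an end adjacent to $R$. Its \emph{score} is $\sum_i\log(|L_i|+1)$, where $|L_i|$ counts vertices.
\end{definition}

\begin{lemma}\label{lem:frame}
In a connected bipartite graph with at least three vertices, one can find in polynomial time a frame of score at least $\frac1{19}\log\kappa(G)$.
\end{lemma}

\begin{proof}
Start from any spanning tree, and exchange single edges as long as the number of leaves grows. Let $T$ be the final tree and $\ell$ its number of leaves. Taking these leaves as legs gives a frame of score $\ell$.

Let $X$ be the set of vertices within $T$-distance two of a vertex whose $T$-degree is not two. Suppressing the vertices of degree two in $T$ leaves fewer than $2\ell$ vertices and fewer than $2\ell$ edges. So $|X|\le10\ell$, and $T-X$ consists of fewer than $2\ell$ paths, which we call \emph{threads}.

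Every vertex $u$ of a thread has degree two in $G$. Otherwise a non-tree edge $uv$ closes a cycle $u,u',u'',\dots,v$ of length at least four, where $u'$ and $u''$ have $T$-degree two. Exchanging $u'u''$ for $uv$ would create two leaves and destroy at most one.

Thus $G$ is a subdivision of a connected multigraph $H$ on $X$, whose edges are the threads and the edges of $G[X]$. Give a thread $L$ the weight $\log(|L|+1)$, and give the other edges weight $0$. Consider a connected subgraph $R$ of $H$, and a set $\Phi$ of edges of $H$ that are not in $R$ but have an end in $R$. Such a pair gives a frame whose score is the weight of $\Phi$. Let $\sigma$ be the largest such weight.

\emph{Counting.} A connected coalition that misses $X$ lies inside a thread, and there are at most $2\ell\cdot4^\sigma$ of these. Now let $S$ be connected and meet $X$. Let $R$ consist of $G[S\cap X]$ and the threads that lie in $S$ together with both their ends in $X$. Then $R$ is a connected subgraph of $H$, and there are at most $2^{12\ell}$ choices for it. Any other thread $L$ that meets $S$ has an end in $R$, and meets $S$ in a prefix and a suffix. This leaves at most $(|L|+1)^2$ choices per thread, and at most $4^\sigma$ in total. Therefore
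\[\log\kappa(G)\le13\ell+2\sigma.\]

\emph{Approximating $\sigma$.} Let $T^*$ be a minimum spanning tree of $H$. Taking $R=T^*$ and all other edges as $\Phi$ gives a frame. Its score $\sigma_1$ is the largest weight of an edge set whose deletion leaves $H$ connected. Let $\sigma_2$ be the best score of a pair $(R,\Phi)$ inside the tree $T^*$, which is found by dynamic programming from each root.

Take a pair $(R,\Phi)$ of weight $\sigma$. The bridges of $H$ in $\Phi$ lie in $T^*$. After they are deleted from $T^*$, one component contains $V(R)$ and an end of each of them. So they weigh at most $\sigma_2$.

Now delete the non-bridges of $\Phi$ from $H$. If this cuts off a component of $H-V(R)$, then that component had at least two edges to $R$, and we restore the lightest one. The result is connected, and at least half of the deleted weight stays deleted. So the non-bridges weigh at most $2\sigma_1$.

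Hence $\log\kappa(G)\le13\ell+4\sigma_1+2\sigma_2$, and the best of our three frames suffices.
\end{proof}

In a rooted tree, two vertices are \emph{comparable} if they are equal or one is an ancestor of the other. A \emph{chain} is a set of pairwise comparable vertices.

\begin{definition}
A \emph{layout} consists of a spanning tree $T$ with root $r$, a vertex $g\ne r$, and chains $C_1,\dots,C_k$ with $|C_i|=2^{h_i}-1$ for positive integers $h_i$, such that:
\begin{itemize}
\item all chain vertices lie on the side of the bipartition that does not contain $g$;
\item vertices from two different sets among $\{g\},C_1,\dots,C_k$ are never comparable.
\end{itemize}
Its \emph{size} is $\sum_ih_i$.
\end{definition}

\begin{lemma}\label{lem:layout}
Let $G$ be connected, bipartite and not a star. From a frame of score $s$, one can compute in polynomial time a layout of size at least $s/24$.
\end{lemma}

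\begin{proof}
We build three layouts and let $M$ be the largest of their sizes. For each leg put $h_i=\lfloor\log(\lceil|L_i|/2\rceil+1)\rfloor\ge1$. The leg contains $2^{h_i}-1$ vertices from one side, and $\log(|L_i|+1)\le h_i+2\le3h_i$.

\emph{First layout.} Root a breadth-first tree at a vertex of maximum degree $\Delta$. As $G$ is not a star, some vertex $g$ has depth two. The children of the root, other than the parent of $g$, are chains of one vertex each. So $M\ge\Delta-1\ge1$.

\emph{Second layout.} Let $v_1,\dots,v_j$ be a longest leg, and suppose $j\ge4$. Extend it to a spanning tree rooted at $v_2$. Take $g=v_1$ and one chain from $v_4,v_6,\dots$. This gives $M\ge\lfloor\log\lfloor j/2\rfloor\rfloor$, so $\max_ih_i\le M+1$. The last inequality is trivial if $j\le3$.

\emph{Third layout.} Choose in each leg $2^{h_i}-1$ vertices from one side. For one of the sides, say $V$, the legs using that side have $\sum h_i\ge s/6$. Keep only these legs. Build a spanning tree that contains a spanning tree of the trunk, the legs, and one edge joining an end of each leg to the trunk. Root it in the trunk. The chosen sets are then mutually incomparable chains.

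Let $g$ be a deepest vertex of $U$. It is not the root, because $|U|\ge2$. Its descendants are at most $\Delta-1$ leaves. Discard every chain that has a vertex comparable with $g$. At most one leg meets the path from the root to $g$. Any other leg containing a child of $g$ consists of that child alone, and has $h_i=1$. Therefore
\[M\ge s/6-\max_ih_i-(\Delta-1)\ge s/6-2M-1,\]
and so $s\le18M+6\le24M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Lemmas~\ref{lem:frame} and~\ref{lem:layout} give a layout whose size is at least the number of items. Add items of value $t+1$ until the two numbers agree, and split the items into groups of sizes $h_1,\dots,h_k$. Let $A$ be $t$ plus the sum of all items.

We give each vertex $v$ a label $z_v$:
\begin{itemize}
\item $z_r=0$ and $z_g=t$;
\item going down $C_i$, the labels are the $2^{h_i}-1$ sums of non-empty subsets of group $i$, in non-increasing order;
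\item the remaining vertices are called \emph{large} and get the distinct labels $2A,4A,8A,\dots$.
\end{itemize}
Let $b_v$ be $z_v$ plus the labels of the children of $v$. All these numbers have $O(n+\log A)$ bits. Putting $z_v$ on the edge from $v$ to its parent saturates every vertex. So we may take the weights of Lemma~\ref{lem:price} with $F=E(T)$. It remains to show that a bad coalition exists if and only if the instance has a solution. Let $\chi_v=-1$ on the side of $g$, and $\chi_v=1$ on the other side.

Suppose $S$ is bad. Replace it by the component of $T[S]$ that contains $r$, which is also bad. Let $K$ be the set of vertices outside $S$ whose parent is in $S$. The two sides of $S$ have the same total capacity, so
\[0=\sum_{v\in S}\chi_vb_v=-\sum_{u\in K}\chi_uz_u .\]
The set $K$ has at most one vertex in each chain. Hence its vertices that are not large contribute at most $A$ in absolute value. A non-empty signed sum of distinct large labels has absolute value at least $2A$. So $K$ has no large vertex.

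Since $g\notin S$, some vertex of $K$ is $g$ or an ancestor of $g$. No chain vertex is, so $g\in K$. The displayed equation now writes $t$ as a sum of labels from distinct chains, which is a solution.

Conversely, take a solution. Let $K$ consist of $g$ and, for each group that the solution uses, a vertex of its chain labelled with the sum used. Let $S$ be what remains after deleting the subtrees rooted at $K$. Let $D_v$ be the sum of $\chi_uz_u$ over the vertices $u\in K$ in the subtree of $v$. Then $D_r=0$. For $v\in(S\cup K)\setminus\{r\}$, put
\[z_v-\chi_vD_v\]
on the edge from $v$ to its parent.

This amount is zero for $v\in K$. It is non-negative for a large $v$, because $|D_v|\le A$. It is non-negative for a chain vertex $v\in S$, because $\chi_vD_v$ is then zero or the label of a lower vertex of the same chain. Finally, for $v\in S$ we have $D_v=\sum_uD_u$ over the children $u$ of $v$, and $\chi_u=-\chi_v$. So the corrections at $v$ cancel, and its load is $b_v$. Thus $S$ is bad.
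\end{proof}

\subsection{Fair core imputations}

\begin{lemma}\label{lem:fair}
For every $\eps\in[0,1)$, an $\eps$-leximin or $\eps$-leximax imputation can be computed in polynomial time with calls to an $\eps$-test for the same game.
\end{lemma}

\begin{proof}
Let $f_k(p)$ be the sum of the $k$ smallest shares. The leximin order is the lexicographic order on $(f_1,\dots,f_n)$. The leximax order is the one on $(f_{n-1},\dots,f_1)$ and is handled in the same way.

Let $\tau^*$ be the lexicographic maximum of $(f_1,\dots,f_n)$ over the core. It is attained at a vertex of the polytope
\[\{(p,\tau): p\text{ in the core},\ 0\le\tau_k\le p(S)\text{ whenever }|S|=k\}.\]
So its entries lie in the set $Q$ of fractions in $[0,\nu(N)]$ with denominator at most $B$, for a computable $B$ with polynomially many bits.

For $\tau\in Q^n$, let $P(\tau)$ be the set of core imputations with $f_k\ge\tau_k$ for all $k$. Given a separation oracle, the ellipsoid method finds a point of $P(\tau)$ or proves it empty in polynomial time \cite[Theorem 6.4.1]{GLS88}. We answer each query by checking the imputation constraints and the bounds on the $f_k$, and then calling the $\eps$-test. A violated constraint or an unstable coalition is a valid answer. If we find neither, we stop with the query point.

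Each run therefore either \emph{fails}, proving $P(\tau)$ empty, or \emph{succeeds}, returning a member of the $(1-\eps)$-core with $f_k\ge\tau_k$ for all $k$.

Start with $\tau=0$, which succeeds. For $k=1,\dots,n$ in turn, use binary search to set $\tau_k$ to an element of $Q$ that succeeds while the next element, if there is one, fails. (The elements of $Q$ nearest to a given number are found by continued fractions.) If $\tau_j=\tau_j^*$ for all $j<k$, then every value up to $\tau_k^*$ succeeds, so $\tau_k\ge\tau_k^*$. The final $\tau$ is thus lexicographically at least $\tau^*$, and the point returned for it is $\eps$-leximin.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Core membership, the leximin core imputation and the leximax core imputation can be computed in time polynomial in $\kappa^*(G)$ and the input length. Under non-uniform ETH:
\begin{enumerate}
\item For every bipartite $G$, a circuit that solves any one of these problems for all games on $G$ with $O(n)$-bit numbers has size $\kappa^*(G)^{\Omega(1)}/n^{O(1)}$. The constants do not depend on $G$.
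\item On any class of bipartite graphs, each of the problems has a polynomial-time algorithm if and only if $\kappa^*(G)\le n^{O(1)}$ throughout the class.
\end{enumerate}
\end{corollary}

\begin{proof}
The algorithms follow from Theorem~\ref{thm:list} and Lemma~\ref{lem:fair}.

The textbook reduction turns a 3-CNF formula with $m$ clauses into a \textsc{Subset Sum} instance with $O(m)$ items of $O(m)$ bits. Let $C$ be a component that attains $\kappa^*(G)$, and apply Theorem~\ref{thm:every} to $C$ with $m=\Theta(\log\kappa^*(G))=O(n)$. On the other components, fix unit weights, unit capacities and an integral core imputation. The core is the product of the cores of the components, so a membership test decides the formula.

Suppose the equal split of $C$ is in the core of $C$. Substituting it for any other shares on $C$ strictly improves a core imputation in both orders. So the leximin and leximax core imputations are constant on $C$ exactly when the formula is unsatisfiable.

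The reduction has circuits of size $n^{O(1)}$, so the hypothesis gives the first statement. The second follows from the first.
\end{proof}

\section{Sparse Graphs}

\subsection{Bounded treewidth}

\begin{theorem}\label{thm:fptas}
On graphs of bounded treewidth, there is an FPTAS for $\eps$-testing and for computing $\eps$-leximin and $\eps$-leximax imputations.
\end{theorem}

By Lemma~\ref{lem:fair}, it suffices to apply the following lemma with $\rho=\lceil1/\eps\rceil$.

\begin{lemma}\label{lem:dp}
Let $G$ have treewidth at most a constant $k\ge1$, let $p\ge0$ be any rational vector, and let $\rho$ be a positive integer. In time $(\rho n)^{O(k)}$ times a polynomial in the input length, one can find $S$ with $p(S)<\nu(S)$, or conclude that $p(S)\ge(1-1/\rho)\nu(S)$ for all $S$.
\end{lemma}

\begin{proof}
Give each vertex $L=\rho n$ tokens. A \emph{plan} chooses a coalition $S$ and, for each edge $e$ of $G[S]$ and each end $v$ of $e$, an integer $j_{v,e}\ge0$, such that $\sum_ej_{v,e}\le L$ at every vertex. It defines the fractional $b$-matching $x_e=\min_{v\in e}j_{v,e}b_v/L$. Its value is $w\cdot x-p(S)$.

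A plan of maximum value is found by dynamic programming over a tree decomposition \cite{Bod96}, in which each edge is processed at one node. For each vertex of the bag, the state records whether it is in $S$ and how many tokens it has spent. If the maximum is positive, then $p(S)<\nu(S)$.

For any $S$ with optimal $b$-matching $x^*$, the choice $j_{v,e}=\lceil(L-n)x^*_e/b_v\rceil$ is a plan with $x\ge(1-1/\rho)x^*$. So if the maximum is not positive, the second conclusion holds.
\end{proof}

\subsection{Excluded topological minors}

A graph $H$ is a \emph{topological minor} of $G$ if $G$ contains a subdivision of $H$. Call a graph \emph{almost subcubic} if at most one of its vertices has degree above three.

\begin{theorem}\label{thm:ptas}
Let $H$ be a fixed almost subcubic graph. On graphs that do not have $H$ as a topological minor, there is a PTAS for $\eps$-testing and for computing $\eps$-leximin and $\eps$-leximax imputations.
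\end{theorem}

These graphs may include expanders, which cannot be cut cheaply into simple pieces. We cut the optimal $b$-matching of the unstable coalition instead, using the fact that it is a forest.

\begin{lemma}\label{lem:local}
Let $p\ge0$, let $\rho$ be a positive integer, and suppose $p(S)<(1-\eps)\nu(S)$. Then $G$ has a rooted subtree of depth at most $\rho$, with vertex set $S'$, that supports a $b$-matching $x'$ with
\[p(S')<(1+1/\rho)(1-\eps)\,w\cdot x'.\]
\end{lemma}

\begin{proof}
Take an optimal $b$-matching of $S$ that is supported on a forest, and root each tree. Choose a residue modulo $\rho$ such that the vertices whose depth has this residue receive at most $p(S)/\rho$. Mark these vertices and the roots.

The \emph{piece} of a marked vertex $u$ consists of $u$ and all vertices whose nearest marked proper ancestor is $u$. The pieces have depth at most $\rho$ and partition the edges. Each vertex lies in one piece, except that marked non-roots lie in two. So the shares of the pieces add up to at most $(1+1/\rho)p(S)$, while their weights add up to $\nu(S)$. Some piece satisfies the inequality.
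\end{proof}

\begin{lemma}\label{lem:ball}
Let $H$ be almost subcubic with $k$ vertices, and let $d=(2\rho+1)k+1$. A graph of radius at most $\rho$ with a $K_t$ minor, where $t>d^\rho$, has $H$ as a topological minor.
\end{lemma}

\begin{proof}
Pick a vertex in each branch set of the minor. Join the picked vertices to the center by the paths of a breadth-first tree. The union of these paths has depth at most $\rho$ and more than $d^\rho$ vertices, so some vertex $z$ has $d$ children in it. From these children we get disjoint paths $Q_1,\dots,Q_d$, each with at most $\rho$ vertices, that end in distinct branch sets $B_1,\dots,B_d$. Drop the index whose branch set contains $z$, if there is one.

Say that distinct indices $i,j$ \emph{conflict} if $Q_i$ meets $B_j$ or $Q_j$ meets $B_i$. Any $a$ indices span at most $\rho a$ conflicts, so the conflict graph is $(2\rho+1)$-colorable. Hence some $k$ indices have no conflicts among them. Their sets $B_i\cup Q_i$ are connected, disjoint, pairwise adjacent, and adjacent to $z$.

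So $H$ is a minor in which a vertex of maximum degree is represented by $\{z\}$. Every other vertex of $H$ has degree at most three, so its branch set can be pruned to a subdivided star. This gives a subdivision of $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Let $\rho=\lceil3/\eps\rceil$. By Lemma~\ref{lem:ball}, every ball of radius $\rho$ induces a $K_t$-minor-free graph, where $t$ depends only on $H$ and $\rho$. By \cite{DHK05}, the edges of such a graph can be split in polynomial time into $\rho$ classes, such that deleting any one class leaves treewidth $O_t(\rho)$. Run Lemma~\ref{lem:dp} on every ball with every single class deleted. Any coalition it returns is unstable in $G$.

Suppose $p$ is not in the $(1-\eps)$-core. Lemma~\ref{lem:local} gives $S'$ and $x'$ inside one ball, with
\[p(S')<(1+1/\rho)(1-3/\rho)\,w\cdot x'\le(1-1/\rho)^2\,w\cdot x'.\]
Some class carries at most a $1/\rho$ fraction of $w\cdot x'$, and the run that deletes this class must return a coalition. This is an $\eps$-test, and Lemma~\ref{lem:fair} completes the proof.
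\end{proof}

For $\rho=1$, the trees in Lemma~\ref{lem:local} are stars. Running Lemma~\ref{lem:dp} on the star at each vertex therefore solves these problems on \emph{all} bipartite graphs for every fixed $\eps>1/2$.

\section{Subcubic and Almost Subcubic Graphs}

We now show that the two schemes reach no further. Both reductions use the following parts, shown in Figure~\ref{fig:lock}.
\begin{itemize}
\item A \emph{wire vertex} has capacity $2$.
\item A \emph{checkpoint} $c$ has capacity $4$. It has two \emph{path edges} to wire vertices, and a third edge to its own \emph{mate} $c'$, which has capacity $4$. All other edges of $c'$ lead into locks.
\item A \emph{lock} between mates $c_1',c_2'$ is a path $c_1',d_1,d_0,d_2,c_2'$ whose inner vertices have capacities $7,5,7$.
\item A \emph{partner} of $v$ is a new leaf attached to $v$, with the same capacity as $v$. Checkpoints and mates never get partners.
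\end{itemize}

\begin{figure}[H]
\centering
\begin{tikzpicture}[v/.style={draw,circle,inner sep=1pt,minimum size=0.5cm}]
\small
\node[v] (a) at (-1.2,0) {2};
\node[v,label=below:$c_1$] (c) at (0,0) {4};
\node[v] (b) at (1.2,0) {2};
\node[v,label=above:$c_1'$] (m) at (0,1.2) {4};
\node[v,label=above:$d_1$] (d1) at (1.5,1.2) {7};
\node[v,label=above:$d_0$] (d0) at (3,1.2) {5};
\node[v,label=above:$d_2$] (d2) at (4.5,1.2) {7};
\node[v,label=above:$c_2'$] (mm) at (6,1.2) {4};
\node[v] (aa) at (4.8,0) {2};
\node[v,label=below:$c_2$] (cc) at (6,0) {4};
\node[v] (bb) at (7.2,0) {2};
\draw (a)--(c)--(b) (c)--(m)--(d1)--(d0)--(d2)--(mm)--(cc) (aa)--(cc)--(bb);
\end{tikzpicture}
\caption{Two checkpoints whose mates are joined by a lock. The numbers are capacities.}
\label{fig:lock}
\end{figure}

Checkpoint $c_i$ \emph{takes} the lock if the edges $c_ic_i'$, $c_i'd_i$, $d_id_0$ carry $2,2,5$. This saturates $c_i'$, $d_i$ and $d_0$. It also saturates $c_i$ if both path edges carry $1$.

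A $b$-matching is \emph{clean} at $v$ if the load of $v$ is $0$ or $b_v$. If it is clean at $v$ and at the partner of $v$, then their edge carries $0$ or $b_v$. It therefore stays clean at $v$ when that edge is ignored. We ignore partner edges in this way below.

\begin{lemma}\label{lem:lock}
Suppose $x$ is clean at a checkpoint $c$, at its mate $c'$, and at the inner vertices of all locks at $c'$ and their partners. Then $x_{cc'}$ is even. If both path edges of $c$ carry $1$, then $c$ takes one of these locks. No lock is taken from both ends.
\end{lemma}

\begin{proof}
If $d_i$ has load $7$, then $d_id_0$ carries at least $3$, since $c_i'$ has capacity $4$. As $d_0$ has capacity $5$, at most one of $d_1,d_2$ has positive load. For that one, $d_id_0$ carries $5$ and $c_i'd_i$ carries $2$. So every edge from $c'$ into a lock carries $0$ or $2$, and $x_{cc'}$ is even.

If both path edges carry $1$, then $c$ has load $4$, so $x_{cc'}=2$. Then $c'$ has load $4$, and one of its edges into a lock is used.
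\end{proof}

\subsection{Planar subcubic graphs}

\begin{theorem}\label{thm:planar}
Deciding whether the equal split is in the core is co-NP-complete on planar bipartite graphs of maximum degree three with capacities at most seven. On these games, $\eps$-testing and computing an $\eps$-leximin or $\eps$-leximax imputation are NP-hard for $\eps=1/(14(n+1))$.
\end{theorem}

\begin{proof}
An unstable coalition certifies non-membership. For hardness we use \textsc{Planar Monotone 3-SAT}, which is NP-complete \cite{dBK12}. Each clause has at most three literals, all positive or all negative. The formula comes with a crossing-free drawing in which the variables $1,\dots,k$ lie in order on a line, with the positive clauses above it and the negative clauses below it. We may assume that every variable occurs.

For $i=0,\dots,k$, take a \emph{joint}: an edge $u_iu_i'$ between two wire vertices. For variable $i$, join $u_{i-1}'$ to $u_i$ by an upper and a lower path. The inner vertices of the upper path are a checkpoint followed by a wire vertex, once for each positive clause containing the variable, in the order of the drawing. The lower path is built in the same way from the negative clauses. A path with no clauses is a single edge.

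Attach a vertex $r$ to $u_0$ and a vertex $t$ to $u_k'$, both of capacity $1$. For a clause with $j$ checkpoints, ordered from left to right, put a lock between each two consecutive mates. The clause thus has $j-1$ locks. Give a partner to every vertex that is not a checkpoint, a mate, or in a joint. Let $g$ be the partner of $r$.

The graph follows the drawing, so it is planar, and its degrees are at most three. Both paths of each variable have odd length and all checkpoints fall on one side, so it is bipartite. Filling the partner edges, the joints and the edges $cc'$ saturates every vertex. Apply Lemma~\ref{lem:price} with $F=E$, where $\delta=1/14$. We show that a bad coalition exists if and only if the formula is satisfiable.

The $b$-matching of a bad coalition is clean everywhere and puts $1$ on $ru_0$. With partner edges ignored, only $r$ and $t$ can have odd load. So there is an $r$--$t$ path of edges that carry odd amounts. By Lemma~\ref{lem:lock}, it uses no edge $cc'$, so it runs through the upper or the lower path of each variable. Each of its edges has an end of capacity at most $2$, and hence carries $1$.

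Set a variable to false if its upper path is used, and to true otherwise. If a clause were false, all its $j$ checkpoints would lie on the $r$--$t$ path. They would take $j$ distinct locks of that clause, which is impossible.

Conversely, given a satisfying assignment, put $1$ on each edge of the corresponding $r$--$t$ path. In each clause, fix a checkpoint that the path avoids. Every checkpoint of the clause that is on the path takes the adjacent lock in the direction of the fixed one. The vertices of positive load form a bad coalition.

A bad coalition has $\nu(S)=|S|+1/14$. So for the stated $\eps$, the equal split is in the core if the formula is unsatisfiable, and outside the $(1-\eps)$-core otherwise. In the first case it is the only $\eps$-leximin or $\eps$-leximax imputation, and in the second case it is not one.
\end{proof}

\subsection{One vertex of large degree}

\begin{theorem}\label{thm:apex}
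There is a constant $\eps_0>0$ such that $\eps_0$-testing and computing an $\eps_0$-leximin imputation are NP-hard on almost subcubic bipartite graphs.
\end{theorem}

The reduction needs instances of independent set that come with a candidate optimum. Let $\alpha(H)$ be the independence number of $H$.

\begin{lemma}\label{lem:planted}
There are constants $D,\gamma>0$ for which the following is NP-hard. Given a graph $H$ with $h$ vertices and degrees at most $D$, and an independent set $I_0$ with $|I_0|\ge14$, distinguish $\alpha(H)=|I_0|$ from $\alpha(H)\ge|I_0|+\gamma h$.
\end{lemma}

\begin{proof}
For some constant $\beta\in(0,1)$, given a graph $H_0$ of maximum degree three and an integer $k$, it is NP-hard to distinguish $\alpha(H_0)\le(1-\beta)k$ from $\alpha(H_0)\ge(1+\beta)k$ \cite{CC06}. Let $X=V(H_0)$. Since $|X|/4\le\alpha(H_0)\le|X|$, we may assume $|X|/8\le k\le|X|$. By taking disjoint copies, we may assume $k\ge14$.

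Build a regular expander $\Gamma$ on $X$ of constant degree, whose non-trivial normalized eigenvalues have absolute value at most $\lambda$, where $\lambda^2=\beta/128$ \cite[Chapter 21]{AB09}. By Tanner's bound \cite{Tan84}, every non-empty $A\subseteq X$ satisfies
\[|\Gamma(A)|\ge\frac{|A|}{\lambda^2+|A|/|X|}.\]
Add a set $I_0$ of $k$ new vertices. Fix a surjection $\pi:X\to I_0$ with fibers of size at most $8$, and join each $v\in X$ to $\pi(\Gamma(v))$. The resulting graph $H$ has bounded degree and $h\le9k$ vertices.

If $|A|\le|X|/16$, then $|\Gamma(A)|\ge8|A|$, so $A$ has at least $|A|$ neighbors in $I_0$. Otherwise $\Gamma(A)$ misses at most $16\lambda^2|X|\le\beta k$ vertices, so $A$ has at least $(1-\beta)k$ neighbors in $I_0$.

Thus if $\alpha(H_0)\le(1-\beta)k$, every independent $A\subseteq X$ has at least $|A|$ neighbors in $I_0$, and $\alpha(H)=k$. In the other case, $\alpha(H)\ge k+\beta h/9$.
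\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apex}]
Take $H$ and $I_0$ from Lemma~\ref{lem:planted}. Create a vertex $r$ of capacity $h$. For each vertex $i$ of $H$, create a path $P_i$ from $r$ to a new \emph{terminal} $t_i$ of capacity $1$. Its inner vertices alternate between wire vertices and checkpoints, beginning and ending with a wire vertex. It has one checkpoint for each edge of $H$ at $i$. For each edge of $H$, put a lock between the mates of its two checkpoints.

For an independent set $I$, let $x^I$ put $1$ on the edges of $P_i$ for all $i\in I$, and let every checkpoint on these paths take its lock. Let $S_I$ be the set of vertices of positive load. All of them except possibly $r$ are saturated. Give a partner to every vertex outside $S_{I_0}$ that is not a checkpoint or a mate. The graph is bipartite, and only $r$ can have degree above three.

Let $\delta=1/14$. Set $q_r=0$, $q_v=1+\delta$ on terminals, $q_v=1-\delta$ on partners of terminals, and $q_v=1$ elsewhere. Put $y_v=q_v/b_v$ and $w_{uv}=y_u+y_v>0$. Then \eqref{eq:price} holds with $F=E$, and $y_v\ge1/7$ for $v\ne r$.

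Extend $x^{I_0}$ by filling the partner edges and the edges $cc'$ outside $S_{I_0}$. This saturates every vertex other than $r$, so $\nu(N)=q(N)=n-1+\delta|I_0|$. Hence
\[p_r=\delta|I_0|\ge1,\qquad p_v=1\quad(v\ne r)\]
defines an imputation.

\emph{Case (i): $\alpha(H)=|I_0|$.} We show that $p$ is in the core. Let $x$ be a $b$-matching of $G[S]$, and let $\varphi$ be the number of unsaturated vertices in $S\setminus\{r\}$. Let $A$ be the set of $i$ such that $t_i$ is in $S$ and has no partner in $S$. By \eqref{eq:price},
\[w\cdot x-p(S)\le\delta|A|-\delta|I_0|\cdot\mathbf 1_{r\in S}-\varphi/7 .\]
The \emph{zone} of $i$ consists of $P_i-r$, the mates of its checkpoints, the inner vertices of their locks, and the partners of all these. Each vertex lies in at most two zones. Remove from $A$ the at most $2\varphi$ indices whose zone has an unsaturated vertex of $S$, and call the rest $A'$.

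For $i\in A'$, the $b$-matching is clean on the zone of $i$, and the last edge of $P_i$ carries $1$. By Lemma~\ref{lem:lock} and parity, every edge of $P_i$ carries $1$. So $r\in S$, and every checkpoint of $P_i$ takes its lock. It follows that $A'$ is independent in $H$, and is empty unless $r\in S$. Therefore $w\cdot x-p(S)\le(2\delta-1/7)\varphi=0$.

\emph{Case (ii): some independent $I$ has $|I|\ge|I_0|+\gamma h$.} Then
\[\nu(S_I)\ge q(S_I)=p(S_I)+\delta(|I|-|I_0|)\ge p(S_I)+\delta\gamma h.\]
Also $\nu(S_I)\le\nu(N)=O(Dh)$. Hence $p(S_I)<(1-\eps_0)\nu(S_I)$ for a constant $\eps_0>0$, and an $\eps_0$-test separates the two cases.

Finally, let $p'$ be an $\eps_0$-leximin imputation. In case (i), all its shares are at least $1$, because this holds for the core imputation $p$. In case (ii), some share is below $1$. Otherwise, since $r\in S_I$, we would have
\[p'(S_I)\le\nu(N)-|N\setminus S_I|=p(S_I)<(1-\eps_0)\nu(S_I).\qedhere\]
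\end{proof}

\section{Classes Closed under Topological Minors}

The \emph{$k$-broom} is the star $K_{1,k}$ with one edge subdivided once. The \emph{$k$-comb} is a path on $k$ vertices with a new leaf attached to each vertex.

\begin{theorem}\label{thm:classes}
Assume $\mathrm P\ne\mathrm{NP}$. Let $\G$ be a class of graphs closed under topological minors, and consider games on its bipartite members. For each of the two problems, testing membership and computing the leximin imputation, there is:
\begin{enumerate}
\item an exact polynomial-time algorithm if and only if $\G$ omits some broom and some comb;
\item an FPTAS if and only if $\G$ has bounded treewidth;
\item a PTAS if and only if $\G$ omits some almost subcubic graph.
\end{enumerate}
The algorithms do not need the assumption $\mathrm P\ne\mathrm{NP}$.
\end{theorem}

\begin{proof}
(1) Suppose $\G$ omits the $k$-broom and the $k$-comb. Let $C$ be a component of a bipartite member of $\G$, and suppose $C$ is not a star. Every vertex of $C$ has another vertex at distance two. So all degrees are below $k$, since otherwise $C$ would contain the $k$-broom.

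A tree with degrees below $k$ and sufficiently many leaves has a path through $k$ vertices of degree at least three, and hence contains a subdivided $k$-comb. So the subtrees of $C$ have boundedly many leaves. Every frame then has boundedly many legs, and score $O(\log n)$. Lemma~\ref{lem:frame} gives $\kappa^*\le n^{O(1)}$, and the algorithms of Corollary~\ref{cor:dichotomy} run in polynomial time.

Otherwise $\G$ contains all brooms or all combs. For $k\ge2$, the $k$-broom and the $k$-comb are not stars and have $\kappa\ge2^k$. With $k=456m$, Theorem~\ref{thm:every} is a polynomial-time reduction from \textsc{Subset Sum} with $m$ items. It applies to both problems, since the equal split is the leximin core imputation exactly when it is in the core.

(2) Sufficiency is Theorem~\ref{thm:fptas}. If the treewidth is unbounded, then every planar graph is a minor of some member of $\G$ \cite{RS86}. A minor of maximum degree three is a topological minor. So $\G$ contains all planar subcubic graphs, and Theorem~\ref{thm:planar} rules out an FPTAS.

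(3) This is Theorems~\ref{thm:ptas} and~\ref{thm:apex}.
\end{proof}

\end{document}
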